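# Could AI do as well on its own?

Claude

*Autonomous unpublished manuscript*

## Sharp long-run bounds for Markov environments from experiments with human overrides

**Abstract.** An AI system that makes a sequence of decisions is usually tested under a human who can override it. We ask what such an experiment reveals about the AI acting alone. We assume that all variables are finite, that assignments are single-blinded and sequentially randomized, and that the environment is a Markov decision process when run autonomously. The human's private information and memory are unrestricted. Under an irreducibility condition, we find the exact set of environments compatible with the long-run frequencies of the experiment. It is a Kullback–Leibler ball around the observed transition law. When the observed record is Markov, the radius is the largest mutual information between the confounder and the decision that the design permits, and a linear program computes it. For AI policies that satisfy overlap and recurrence conditions, we obtain sharp risk bounds and their explicit first-order form. If randomized recommendations are overridden at rate $\delta$, the width is $O(\sqrt\delta)$, and this order is attained. The usual instrumental variable bounds, of width $O(\delta)$, can therefore fail. We also give a finite-sample confidence set that recovers the sharp set for Markov records.

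## 1 Introduction

Ben-Michael et al. (2024) show how to evaluate an AI-alone system from an experiment in which a human makes every final decision. Randomized AI recommendations serve as an instrument, and the resulting bounds are narrow when the human and the AI usually agree. Their analysis treats cases as independent and leaves dynamic settings open.

The dynamic setting is where the question of autonomy often arises. A dosing algorithm or a software agent runs for a long time under a supervisor, and each decision affects what happens next. The supervisor may know things about the future that the AI does not. Existing long-horizon bounds typically exclude this by assuming that confounders are drawn afresh in each period. Randomizing the recommendations does not make that assumption true.

This paper solves the long-run identification problem for finite Markov environments with no restriction on what the human knows. Under the design and irreducibility assumptions of Section 2, we prove the following.

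1. The transition laws compatible with the long-run frequencies form a Kullback–Leibler ball, whose radius we characterize (Theorem 1).
2. For Markov records, the radius is the value of a one-period linear program. It has a closed form for binary assignments and decisions. With an override rate $\delta$, it can be of order $\delta\log(1/\delta)$ without randomization, and it is $O(\delta)$ with randomized recommendations (Proposition 1).
3. Under overlap and recurrence, the sharp bounds on the AI's risk are centered at the unadjusted estimate and have half-width $\sqrt{2\rho V}$, up to $O(\rho)$. Here $\rho$ is the radius and $V$ is the asymptotic variance one would use in the absence of confounding (Theorem 2).
4. There is a finite-sample confidence set that is asymptotically sharp for Markov records (Theorem 3). For such records, no test can consistently reject a transition law strictly inside the ball (Theorem 4).

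### 1.1 Why the static bounds fail

Suppose that each period has a binary decision and ends in success or failure. Once every $L$ periods, the decision selects one of two independent sequences of $L$ fair coin flips, and that sequence gives the next $L$ outcomes. Other decisions have no effect. Every AI acting alone then faces independent fair coins and has failure rate $1/2$.

Now randomize the recommendations uniformly. Let the human follow them, except that at each fork she picks the sequence with fewer failures. She needs one bit of private information per fork, and her override rate is at most $1/(2L)$. The observed failure rate is the expected minimum of two independent binomial proportions,
$$\frac12-\frac12\binom{2L}{L}4^{-L}.$$
For $L=100$, this is $0.472$. Applied to the pooled periods, the bounds of Manski (1990) or Balke and Pearl (1997) put the AI's failure rate below $0.477$. The true value is $0.5$. Rare overrides have biased the many periods in which the human complied.

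### 1.2 Related literature

Han (2024) and Chen and Zhang (2023) study partial identification of dynamic regimes with instruments over a fixed horizon. Alvarez and Ferrando (2026) also give sharp finite-horizon bounds. For Markov decision processes, Kallus and Zhou (2020) and Bruns-Smith (2021) obtain long-horizon bounds under memoryless confounding, and Xu et al. (2023) use instruments under a similar condition. Kausik et al. (2022) show that standard methods can fail badly when confounders have memory. Bruns-Smith and Zhou (2023) derive memorylessness from an observed Markov property and faithfulness. We assume neither memorylessness nor faithfulness, and use no sensitivity parameter.

The closest earlier inequality is due to Jung and Kang (2026). In one period and without an instrument, they bound the divergence between the observed and interventional laws by the negative log propensity score. Averaging their inequality gives the radius in Proposition 1(a). Our contribution is to find the radius under sequential randomization, and to prove that in the long run this one inequality is both necessary and sufficient.

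Several ideas come from information theory. Russo and Zou (2016) control selection bias by mutual information. Gossner et al. (2006) characterize by an entropy constraint the frequencies attainable by a player who knows the future. Our linear program adds an exclusion restriction to the functional representation problem of Li and El Gamal (2018), and its one-period form parallels causal source coding (Neuhoff and Gilbert, 1982). The truncation in Lemma 4 is a device familiar from Han and Verdú (1993).

## 2 The Evaluation Framework

### 2.1 Design and assumptions

In period $t$, the system is in an observed state $X_t\in\mathcal X$. The experimenter draws an assignment $Z_t\in\mathcal Z$, the human makes a decision $D_t\in\mathcal D$, and an outcome $Y_t\in\mathcal Y$ is recorded. The next state is $X_{t+1}=f(X_t,D_t,Y_t)$ for a known map $f$, so the outcome includes any new covariates. All four sets are finite, $|\mathcal D|\ge2$, and $X_1=x_1$ is fixed.

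The assignment may be a recommendation or an indicator that one is provided. The case $|\mathcal Z|=1$ is an observational study. We call the observed sequence the *record*.

Let $D_t(z_{1:t})$ and $Y_t(d_{1:t})$ denote potential decisions and outcomes. The collection $U$ of all of them is a *scenario*, and a *model* is a probability law for $U$.

**Assumption 1 (Single-blinded sequential randomization).**

- (a) Assignments affect outcomes only through decisions: $D_t=D_t(Z_{1:t})$ and $Y_t=Y_t(D_{1:t})$.
- (b) $\Pr(Z_t=z\mid U,Z_{1:t-1})=e(z\mid X_t)$ for a known design $e\ge\eta>0$.

A *history* $h=(d_1,y_1,\dots,d_t,y_t)$ lists decisions and outcomes but not assignments. Together with a starting state $x$, it determines the states visited. For a kernel $P(y\mid x,d)$, let $P(h\mid x)$ be the product of the transition probabilities along $h$. Let
$$C_h=\{Y_s(d_{1:s})=y_s\text{ for all }s\le t\}.$$

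**Assumption 2 (Markov environment).** There is a kernel $P$ such that $\Pr(C_h)=P(h\mid x_1)$ for every history $h$.

A *model with kernel $P$* is one that satisfies both assumptions. Assumption 2 says that an AI acting alone would face the Markov decision process $P$. It says nothing about the human, whose decisions may depend on all past and future potential outcomes.

### 2.2 Risk and the identified set

Fix a loss $\ell(x,d,y)\in[0,1]$. The risk $R(\pi,P)$ of an AI policy $\pi(d\mid x)$ is its expected long-run average loss under $P$. The policy need not be the one used in the experiment.

A long record reveals the relative frequency of every finite window of consecutive periods. We describe these frequencies by the law $\mu$ of a stationary process $(X_t,Z_t,D_t,Y_t)$ that respects $f$ and $e$.

**Assumption 3 (Irreducibility and aperiodicity).** For all sufficiently large $k$, we have $\mu(X_1=x,X_{k+1}=x')>0$ for all $x,x'$.

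The *identified set* $\Theta(\mu)$ consists of all $P$ such that, in some model with kernel $P$, the window frequencies converge to $\mu$ with positive probability.

We call $\mu$ *Markov* if the law of $(D_t,Y_t)$, given $Z_t$ and the past record, depends only on $(X_t,Z_t)$. This is a property of the observed data.

### 2.3 Discussion

The framework covers selective labels. If a label is seen only under decision $0$, we record a blank under decision $1$ and intersect $\Theta(\mu)$ with the kernels that do the same. The AI's classification risk, in the sense of Ben-Michael et al. (2024), is then a function of $P$. Its sharp bounds follow from Theorem 1.

Assumption 2 allows a decision to change which outcomes occur much later, as in Section 1.1. When periods are unrelated cases and such spillover can be excluded, the static bounds remain appropriate.

## 3 Identification, Estimation, and Hypothesis Testing

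Throughout, $\operatorname{Ent}$ denotes Shannon entropy, $\operatorname{Ent}_2$ the binary entropy function, and $I$ mutual information. Logarithms are natural unless a base is shown. All proofs are in the Supplementary Appendix.

### 3.1 Partial identification

Let $K(y\mid x,d)=\mu(y\mid x,d)$ be the observed kernel, defined arbitrarily where $\mu(x,d)=0$. Define
$$\Delta(P)=\sum_{x,d}\mu(x,d)\,\mathrm{KL}\{K(\cdot\mid x,d)\,\|\,P(\cdot\mid x,d)\}.$$

There are finitely many $k$-period scenarios $u$. Running $u$ from state $x$ under the design gives a law $p_u(w\mid x)$ for the $k$-period record $w$. It also gives a law $r_u(h\mid x)$ for the $k$-period history $H_k$.

A *representation of order $k$* is a family of distributions $Q(u\mid x)$ such that
$$\sum_uQ(u\mid x)\,p_u(w\mid x)=\mu(w\mid x)\quad\text{for all }x,w,$$
where $\mu(\cdot\mid x)$ conditions on $X_1=x$. Consider the linear program over representations
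$$G_k=\min_Q\ \sum_{x,u}\mu(x)\,Q(u\mid x)\operatorname{Ent}\{r_u(\cdot\mid x)\},$$
with $G_k=\infty$ if none exists. Then $\operatorname{Ent}(H_k\mid X_1)-G_k$ is the largest value of $I(U;H_k\mid X_1)$ over representations. Set
$$\rho_k=\frac{\operatorname{Ent}(H_k\mid X_1)-G_k}{k}-\operatorname{Ent}(Y\mid X,D),\qquad \rho=\inf_{k\ge1}\rho_k .$$

**Theorem 1 (Sharp identified set).** *Under Assumptions 1–3,*
$$\Theta(\mu)=\{P:\Delta(P)\le\rho\}.$$
*Every $P$ in this set is the kernel of a model whose frequencies converge to $\mu$ with probability one. If $\mu$ is Markov, then*
$$\rho=\rho_1=\operatorname{Ent}(D\mid X)-G_1=\max_QI(U;D\mid X),$$
*where the maximum is over representations of order one.*

Each $\rho_k$ gives a valid outer set. Assumptions 1 and 2 are refuted by $\mu$ exactly when $\rho<0$.

To see why the inequality is necessary, note that observing $h$ reveals that $C_h$ has occurred. The history therefore carries at least $-\log P(h\mid x_1)$ units of information about the scenario. It cannot carry more than the design allows, because variation in decisions caused by the assignments says nothing about the scenario.

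The harder half of the theorem says that nothing else constrains the human. She can accumulate her capacity for selection over time and spend it on any state and decision.

### 3.2 How the design determines the radius

**Proposition 1 (The one-period radius).** *Suppose that Assumption 3 holds and $G_1<\infty$.*

*(a) If $|\mathcal Z|=1$, then $\rho_1=\operatorname{Ent}(D\mid X)$.*

*(b) If $\mathcal Z=\mathcal D=\{0,1\}$, then*
$$\rho_1=\operatorname{Ent}(D\mid X)-\mathbb E_\mu\big[\operatorname{Ent}_2\{e(1\mid X)\}\,\kappa(X)\big],$$
*where $\kappa(x)=\max_d\sum_y|\mu(d,y\mid x,Z=1)-\mu(d,y\mid x,Z=0)|$.*

*(c) Suppose that $Z$ is a recommendation, so that $\mathcal Z=\mathcal D$. With $\delta=\mu(D\ne Z)$,*
$$\rho_1\le\frac{\log(1/\eta)}{1-\eta}\,\delta .$$

*(d) Suppose that $Z=(A,J)$. The recommendation $A\in\mathcal D$ takes each value with conditional probability at least $\eta_0$. The independent coin $J\sim\mathrm{Bernoulli}(\beta)$ permits an override, so that $D=A$ whenever $J=0$. With $\delta=\mu(D\ne A)$,*
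$$\rho_1\le2\beta\delta/\eta_0\le2\beta^2/\eta_0 .$$

Part (b) covers the randomized provision of AI studied by Ben-Michael et al. (2024). The quantity $\kappa(x)$ is the smallest share of decisions that the assignment must have changed.

### 3.3 Comparing the AI-alone system with the supervised system

The risk $\mathbb E_\mu\ell$ of the supervised system is observed, so it suffices to bound $R(\pi,P)$. We impose two conditions on $\pi$.

- *Overlap:* $m=\min\{\mu(x,d):\pi(d\mid x)>0\}$ is positive.
- *Recurrence:* the state transition matrix $K_\pi$ induced by $(\pi,K)$ has one recurrent class.

Let $\nu$ be the stationary law of $K_\pi$. For a function $s$ on $\mathcal X$, let $v_s$ solve the Poisson equation $v_s-K_\pi v_s=s-\nu s$. Let $\tau$ be the smallest constant with $\operatorname{span}(v_s)\le\tau\operatorname{span}(s)$ for all $s$, where the span is the maximum minus the minimum.

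Let $v$ be the solution for the expected one-period loss under $(\pi,K)$, and put $\bar\ell=\ell+v\circ f$. Define
$$\varphi(x,d,y)=\frac{\nu(x)\pi(d\mid x)}{\mu(x,d)}\Big\{\bar\ell(x,d,y)-\sum_{y'}K(y'\mid x,d)\bar\ell(x,d,y')\Big\},\qquad V=\mathbb E_\mu\varphi^2,$$
with $\varphi=0$ where $\pi(d\mid x)=0$. This is the usual influence function for long-run risk without confounding (Liao et al., 2022).

**Theorem 2 (Sharp bounds on the AI-alone risk).** *Suppose that Assumptions 1–3 hold, $\rho\ge0$, and $\pi$ satisfies overlap and recurrence. Then $\{R(\pi,P):P\in\Theta(\mu)\}$ is a closed interval $[R_-,R_+]$, and*
$$\Big|R_\pm-\big\{R(\pi,K)\pm\sqrt{2\rho V}\big\}\Big|\le\frac{(1+\tau)^2}{m}\,\rho .$$

Expansions of this type are familiar in robust optimization, where the analyst chooses the radius (Lam, 2016). Here the data and the design determine it. To first order, an infinitely long record leaves a half-width equal to the standard error from $1/(2\rho)$ unconfounded periods.

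Hold $m,\tau,\eta$ and $\eta_0$ fixed where they appear. Proposition 1 then gives width $O(\sqrt\delta)$ when the human chooses when to override. It gives width $O(\beta)$ when a lottery permits overrides in a fraction $\beta$ of periods.

### 3.4 Estimation and hypothesis testing

Let hats denote quantities computed from the one-period empirical frequencies of a record of length $T$. Lemma 2 provides a finite set $\Lambda$ of dual solutions for the program $G_1$, which does not depend on the data. Put $c_\Lambda=2\max_{\lambda\in\Lambda}\|\lambda\|_\infty+\log(1/\eta)$ and
$$\hat\rho=\widehat{\operatorname{Ent}}(D\mid X)-\max_{\lambda\in\Lambda}\mathbb E_{\hat\mu}\lambda,$$
$$\epsilon_T=c_\Lambda\sqrt{\frac{\log(2|\Lambda|/\alpha)}{2T}}+\frac{|\mathcal X||\mathcal D||\mathcal Y|\log(T+1)+\log(2/\alpha)}{T}.$$

**Theorem 3 (Finite-sample validity).** *Under Assumptions 1 and 2, the set*
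$$\hat\Theta=\{P:\hat\Delta(P)\le\hat\rho+\epsilon_T\}$$
*contains the true kernel with probability at least $1-\alpha$.*

*Suppose also that the record follows the transitions of a Markov law $\mu$ satisfying Assumption 3. Then, almost surely, each $P$ with $\Delta(P)>\rho$ is eventually excluded, and each $P$ with $\Delta(P)<\rho$ is eventually included.*

Coverage does not require stationary human behavior. The proof uses a likelihood ratio argument, as in universal inference (Wasserman et al., 2020), with the coding distribution of Shtarkov (1987).

One might hope that a test using more than frequencies could do better. The next result limits what such a test can achieve. For Markov $\mu$, let $\mathbb M_x$ be the law of the infinite Markov record started at $x$.

**Theorem 4 (Indistinguishability).** *Let $\mu$ be Markov and satisfy Assumption 3, and let $\Delta(P)<\rho$.*

*(a) There is a model with kernel $P$ for which no sequence of tests has rejection probability tending to zero under that model and to one under $\mathbb M_{x_1}$.*

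*(b) There are $C,c>0$ such that, for every $b$, some model with kernel $P$ has the following property. Given the first $b$ periods, the entire remaining record is within total variation distance $Ce^{-cb}$ of $\mathbb M_{X_{b+1}}$.*

*(c) Suppose that the kernel is required to apply only after the first $b$ periods. Any two kernels with $\Delta<\rho$ then have models under which $n$ independent complete records are within total variation distance $nC'e^{-c'b}$. The constants $C',c'>0$ do not depend on $n$ or $b$.*

If many independent units are recorded from their first period, and the kernel is trusted there, those early periods give restrictions beyond $\Theta(\mu)$. Part (c) shows that this information can disappear once a start-up phase of length $O(\log n)$ is allowed.

## 4 Policy Learning

Given a finite class $\Pi$ of AI policies, choose
$$\hat\pi\in\arg\min_{\pi\in\Pi}\ \sup_{P'\in\hat\Theta}R(\pi,P').$$
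On the coverage event of Theorem 3, $R(\hat\pi,P)$ is at most the smallest upper confidence bound in the class. This guarantee has no penalty for the size of $\Pi$, because one set covers all policies.

The square-root order also governs regret. Consider a *benchmark experiment* with one state and independent periods. The binary recommendation is uniform and is overridden independently with probability $\delta\le1/2$. The loss $Y$ is an independent fair coin. Proposition 1(b) gives $\kappa=1-2\delta$ and $\rho=2\delta\log2$, which attains the bound in part (c).

Write $P(1\mid d)=1/2+\varepsilon_d$. Theorem 1 gives
$$\Theta(\mu)=\{(1-4\varepsilon_0^2)(1-4\varepsilon_1^2)\ge256^{-\delta}\}.\tag{1}$$
By convexity and symmetry, the largest value of $|\varepsilon_0-\varepsilon_1|$ is $\sqrt{1-16^{-\delta}}$, and it occurs with either sign. The minimax regret over $\Theta(\mu)$, allowing randomized policies, is therefore exactly $\frac12\sqrt{1-16^{-\delta}}$. The static bounds suggest $\delta/2$.

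## 5 Numerical Illustration

Consider the AI that always chooses decision $0$. We compare three designs with one state, independent periods, fair-coin losses, and an override rate of $1\%$.

| Design | Radius $\rho$ | Static half-width | Sharp half-width |
|---|---|---|---|
| Always recommend $0$ | $\operatorname{Ent}_2(0.01)$ | 0.005 | 0.164 |
| Randomize the recommendation | $0.02\log2$ | 0.005 | 0.116 |
| Also randomize permission to override, $\beta=0.02$ | $\log2-\operatorname{Ent}_2(0.49)$ | 0 | 0.014 |

In the third design, the human's decision is an independent fair coin whenever she has permission. Every scenario in a representation gives each decision probability at least $0.49$. Scenarios that ignore the recommendation when permitted attain this value, so $G_1=\operatorname{Ent}_2(0.49)$.

In each row, Theorem 1 gives the sharp half-width $\frac12\sqrt{1-\exp\{-2\rho/\mu(D=0)\}}$. For the second row, this is $\frac12\sqrt{1-256^{-\delta}}$, as in (1).

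The third row has two implications. Randomly inserted periods of full autonomy do not point-identify the AI's risk, because earlier human choices can still bias them. However, at the same override rate, randomizing when the human may intervene narrows the bounds by a factor of about eight.

## 6 Concluding Remarks

For finite Markov environments, the long-run frequencies of a supervised experiment impose exactly one constraint on the autonomous system. A low override rate is evidence that the AI would perform similarly alone, but it can be much weaker evidence than the static theory suggests.

Three questions remain open. The first is the sharp set when the human's foresight has a known finite horizon. The second is how to compute $\rho$ efficiently for records that are not Markov. The third is the extension to continuous states.

# Supplementary Appendix

## S1 Useful Lemmas

Lemmas 1 and 2 give the necessary condition. Lemmas 3 and 4 construct models that attain it. We write $x(h)$ for the state reached after history $h$.

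Fix a model with kernel $P$. Discard the first $b$ periods and cut the rest into blocks of length $k$. Block $j$ has starting state $X^j$, record $W^j$, and history $H^j$.

Let $\mathcal F_{j-1}$ be generated by $U$ and all assignments before block $j$. Fixing the earlier assignments and decisions at their realized values turns $U$ into a $k$-period scenario $U^j$. Both $X^j$ and $U^j$ are $\mathcal F_{j-1}$-measurable. By Assumption 1, the law of $W^j$ given $\mathcal F_{j-1}$ is $p_{U^j}(\cdot\mid X^j)$. Put
$$r_j=r_{U^j}(H^j\mid X^j)\in[\eta^k,1].$$

**Lemma 1.** *Let $H=(H^1,\dots,H^n)$. Then $P(H\mid X^1)>0$ almost surely. For any distributions $q(\cdot\mid x)$ on histories of length $nk$,*
$$\mathbb E\left[\frac{q(H\mid X^1)}{P(H\mid X^1)\prod_{j\le n}r_j}\right]\le|\mathcal D|^b .$$

*Proof.* Fix a history $g$ of length $b$ and $h=(h^1,\dots,h^n)$. Consider
$$\mathbf 1\{H_b=g\}\prod_{j\le n}\frac{\mathbf 1\{H^j=h^j\}}{r_j}.$$
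The $j$th factor has conditional mean at most one given $\mathcal F_{j-1}$. Hence the whole expression has conditional mean at most one given $U$. It vanishes outside $C_{gh}$, an event determined by $U$. Its expectation is thus at most
$$\Pr(C_{gh})=\Pr(C_g)\,P(h\mid x(g)).$$
This proves the first claim. For the second, multiply by $q(h\mid x(g))/P(h\mid x(g))$ and sum over $g$ and $h$, using $\sum_g\Pr(C_g)=|\mathcal D|^b$. ∎

Call a function $\lambda(x,w)$ *feasible* if $\sum_wp_u(w\mid x)\lambda(x,w)\le\operatorname{Ent}\{r_u(\cdot\mid x)\}$ for all $x$ and $u$.

**Lemma 2.** *We have $G_k=\sup\mathbb E_\mu\lambda$, where the supremum is over feasible $\lambda$. There is a finite set $\Lambda$ of feasible functions, not depending on $\mu$, in which the supremum is attained whenever it is finite. For feasible $\lambda$, the bounded variables*
$$\xi_j=\lambda(X^j,W^j)+\log r_j$$
*satisfy $\mathbb E(\xi_j\mid\mathcal F_{j-1})\le0$.*

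*Proof.* The first claim is linear programming duality. It includes the case $G_k=\infty$ because $\lambda=0$ is feasible. For $\Lambda$, take one point from each minimal face of the feasible polyhedron. The last claim follows from $\mathbb E(-\log r_j\mid\mathcal F_{j-1})=\operatorname{Ent}\{r_{U^j}(\cdot\mid X^j)\}$. ∎

A history is *reachable* in a scenario if some assignment sequence produces it.

**Lemma 3.** *Suppose that a random scenario, of finite or infinite horizon, satisfies $\Pr(h\text{ is reachable})\le P(h\mid x)$ for all $h$. Then its potential outcomes can be modified so that $\Pr(C_h)=P(h\mid x)$ for all $h$, without changing the record produced by any assignment sequence. The same holds if the kernel depends on the period.*

*Proof.* Reachability always refers to the original scenario. We redefine the potential outcomes one period at a time and leave them unchanged along reachable histories.

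Suppose this has been done through period $t$. Fix a history $h$ of length $t$, with decisions $d_{1:t}$, and a further decision $d$. The events $N_y=\{(h,d,y)\text{ is reachable}\}$ are disjoint subsets of $C_h$.

Set $Y_{t+1}(d_{1:t},d)=y$ on $N_y$. The rest of $C_h$ has probability
$$P(h\mid x)-\sum_y\Pr(N_y)=\sum_y\{P(h,d,y\mid x)-\Pr(N_y)\},$$
and every term on the right is nonnegative. On that remaining event, use fresh randomness to draw $y$ with probability proportional to its term.

For fixed $d_{1:t}$, the events $C_h$ partition the sample space, so the new variable is well defined. By construction, $\Pr(C_{(h,d,y)})=P(h,d,y\mid x)$. ∎

Now fix $k$ with $G_k<\infty$, a representation $Q$ attaining $G_k$, and a kernel $P$ with $\Delta(P)<\infty$. Let $\gamma$ be the minimum of $P(h\mid x)$ over states $x$ and histories $h$ of length at most $k$ with $\mu(h\mid x)>0$. Finiteness of $\Delta(P)$ gives $\gamma>0$.

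In the *reference process*, each block draws a fresh scenario $U^j\sim Q(\cdot\mid X^j)$ and runs it under the design. Given the past, each block record then has law $\mu(\cdot\mid X^j)$. Define
$$S_n=\sum_{j\le n}\log\frac{r_{U^j}(H^j\mid X^j)\,P(H^j\mid X^j)}{\mu(H^j\mid X^j)} .$$
The increments are bounded. Stationarity of $\mu$ gives
$$\mathbb E_\mu\{-\log P(H_k\mid X_1)\}=k\{\Delta(P)+\operatorname{Ent}(Y\mid X,D)\}.\tag{S1}$$
Therefore, when $X^j$ has law $\mu$, the mean increment is
$$-G_k-k\{\Delta(P)+\operatorname{Ent}(Y\mid X,D)\}+\operatorname{Ent}(H_k\mid X_1)=k\{\rho_k-\Delta(P)\}.\tag{S2}$$

A *blind* period is one in which the decision is drawn uniformly, regardless of the assignments, and the outcome is drawn from $P$.

**Lemma 4.** *For every starting state $x$ and every $a\ge0$, there is a random scenario with*
$$\Pr(h\text{ is reachable})\le\frac{2e^a}{\gamma}P(h\mid x)\quad\text{for all }h.$$
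*Its record can be coupled with the reference process so that they agree up to the first $n$ with $S_n<-a$.*

*Proof.* Attach an independent $U_h\sim Q(\cdot\mid x(h))$ to every history $h$ whose length is a multiple of $k$. Also attach to every history an independent decision–outcome pair, drawn as in a blind period.

Given an assignment sequence, generate the record as follows. At a block boundary with history $h$, run $U_h$ for the next $k$ periods and update $S_n$. As soon as $S_n<-a$, use the attached blind pairs forever.

The value of $S_n$ depends only on the history and on the scenarios attached to its prefixes. By induction, two assignment sequences that produce the same decisions therefore produce the same outcomes. The procedure thus defines a scenario, with unreached potential outcomes set arbitrarily. Each $U_h$ met along the realized path is independent of the past, which gives the coupling.

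We bound the probability of reachability in three steps.

*Block boundaries.* Let $h=(h^1,\dots,h^n)$ have block starting states $x^j$, and write $h^{<j}$ for its first $j-1$ blocks. Let $E_h$ be the event that $h$ is reachable with $S_1,\dots,S_n\ge-a$. The variable
$$\prod_{j\le n}r_{U_{h^{<j}}}(h^j\mid x^j)$$
has mean $\prod_j\mu(h^j\mid x^j)$, by independence. If this mean is zero, $E_h$ is null. Otherwise, on $E_h$ the variable is at least its mean times $e^{-a}/P(h\mid x)$. Markov's inequality gives
$$\Pr(E_h)\le e^aP(h\mid x).$$

*Histories with no blind period.* Let $F_h$ be the event that $h$ is reachable without a blind period. For nonempty $h$, write $h=gh'$, where $g$ is the longest proper prefix whose length is a multiple of $k$. Then $F_h\subseteq E_g$. Since every assignment sequence has positive probability, $F_h$ is null unless $\mu(h'\mid x(g))>0$. In that case $P(h'\mid x(g))\ge\gamma$. Hence
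$$\Pr(F_h)\le e^aP(h\mid x)/\gamma,$$
and this also holds for the empty history.

*General histories.* Suppose that $h$, of length $t$, is reachable. Then $F_g$ holds for a prefix $g$ of some length $i$, and the attached blind pairs match the remaining $t-i$ periods. Those pairs are independent of $F_g$. Summing over $i$,
$$\Pr(h\text{ is reachable})\le\frac{e^a}{\gamma}P(h\mid x)\sum_{i=0}^t|\mathcal D|^{-(t-i)}\le\frac{2e^a}{\gamma}P(h\mid x).\qquad∎$$

Lemmas 3 and 4 combine as follows. Start with $b$ blind periods, and continue from the state reached with an independent copy of the scenario in Lemma 4. A history of length $t\le b$ is reachable with probability $|\mathcal D|^{-t}P(h\mid x)$. A longer history is reachable with probability at most $|\mathcal D|^{-b}(2e^a/\gamma)P(h\mid x)$. Thus, whenever
$$2^b\ge2e^a/\gamma,\tag{S3}$$
Lemma 3 gives a model with kernel exactly $P$ and the same record.

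## S2 Proofs

### S2.1 Proof of Theorem 1

**Necessity.** Suppose that a model with kernel $P$ has frequencies converging to $\mu$ with positive probability. Fix $k$, a feasible $\lambda$, and strictly positive distributions $q(\cdot\mid x)$ on $k$-period histories. For a record $w$ with history $h$, put
$$\psi(x,w)=\log q(h\mid x)-\log P(h\mid x)+\lambda(x,w).$$

For each $b\in\{0,\dots,k-1\}$, apply Lemma 1 to the product of $q$ over blocks. Markov's inequality at threshold $n^2$ and the Borel–Cantelli lemma give, almost surely,
$$\limsup_n\frac1n\sum_{j\le n}\{\log q(H^j\mid X^j)-\log P(H^j\mid X^j)-\log r_j\}\le0 .$$
Lemma 2 and the martingale strong law give $\limsup_nn^{-1}\sum_{j\le n}\xi_j\le0$. Adding the two,
$$\limsup_n\frac1n\sum_{j\le n}\psi(X^j,W^j)\le0 .$$

Averaging over $b$ covers every window of length $k$. Windows with $P(h\mid x)=0$ almost surely never occur, so $\mu$ gives them no mass. It follows that $\mathbb E_\mu\psi\le0$.

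Let $q$ tend to $\mu(\cdot\mid x)$ and take the supremum over $\lambda$. By Lemma 2 and (S1),
$$-\operatorname{Ent}(H_k\mid X_1)+k\{\Delta(P)+\operatorname{Ent}(Y\mid X,D)\}+G_k\le0 .$$
This says $\Delta(P)\le\rho_k$, and $k$ was arbitrary.

**Sufficiency.** Let $\Delta(P)\le\rho$. Then $\Delta(P)$ and every $G_k$ are finite. We first build finite pieces with nearly the right frequencies, and then join them.

For large $k$, Assumption 3 makes the chain $(X^j)$ of the reference process irreducible, with stationary law $\mu$. From any starting state, the block frequencies therefore converge to $\mu$ almost surely. By (S2), $S_n/n$ converges almost surely to a nonnegative limit. Hence, for every $\varepsilon>0$,
$$\Pr\Big(\min_{j\le n}S_j<-\varepsilon n\Big)\to0 .$$

Take $a=\varepsilon n$ and the smallest $b$ satisfying (S3). We obtain a model with kernel $P$ on $b+nk$ periods. With probability tending to one, its last $n$ blocks agree with the reference process. As $n\to\infty$, the initial blind periods make up a fraction $O(\varepsilon)$ of the total. Among windows of a given length at most $i$, the fraction that cross a block boundary is at most $i/k$.

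Choose $k$ large, then $\varepsilon$ small, then $n$ large. For every $i$, this gives a length $N_i\ge i$ and, for every starting state, an $N_i$-period model with kernel $P$. Its expected frequencies of windows of length at most $i$ are within $1/i$ of $\mu$. Call this model a piece of grade $i$.

Choose grades $i(l)\to\infty$ so slowly that $N_{i(l)}=O(l^{1/4})$. For each $l$ and each state, draw an independent piece of grade $i(l)$. In stage $l$, use the piece belonging to the state reached along the path in question. Independence gives $\Pr(C_h)=P(h\mid x_1)$, so the joined model has kernel $P$.

Fix a window. Its count in stage $l$, minus its conditional mean, is a martingale difference of size $O(l^{1/4})$. The sum of the first $l$ such differences is $o(l)$ almost surely, while at least $l$ periods have elapsed. Windows crossing stages are negligible because $N_{i(l)}\to\infty$. An unfinished stage is negligible because $N_{i(l)}=o(l)$. The frequencies therefore converge to $\mu$ almost surely.

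**Markov records.** In one period, $Y$ is determined by $(U,D)$. Hence $\rho_1=\operatorname{Ent}(D\mid X)-G_1=\max_QI(U;D\mid X)$. It remains to show that $\rho_k\ge\rho_1$, and we may assume $G_1<\infty$.

Take an optimal representation $Q$ of order one. Attach an independent draw from $Q(\cdot\mid x(h))$ to every history $h$ of length less than $k$. Because $\mu$ is Markov, the resulting $k$-period scenario is a representation of order $k$.

By the chain rule, the entropy of $H_k$ given $X_1$ and all these draws is $kG_1$. Thus $G_k\le kG_1$. The Markov property also gives $\operatorname{Ent}(H_k\mid X_1)=k\operatorname{Ent}(D,Y\mid X)$. Together these give $\rho_k\ge\rho_1$. ∎

### S2.2 Proof of Proposition 1

We work conditionally on $X=x$ and write $r_u$ for the law of the decision under scenario $u$.

(a) With one assignment, every $r_u$ is a point mass, so $G_1=0$.

(b) Call a scenario *responsive* if $D(0)\ne D(1)$. The entropy of $r_u$ is $\operatorname{Ent}_2\{e(1\mid x)\}$ for responsive scenarios and zero for the others. We must show that the smallest responsive share is $\kappa$.

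Write $p_z(d,y)=\mu(d,y\mid x,z)$ and $p_z(d)=\sum_yp_z(d,y)$. Unresponsive scenarios contribute equally to $p_0$ and $p_1$. A responsive scenario contributes to decision $d$ in exactly one arm. The responsive share $\sigma$ of any representation therefore satisfies
$$\kappa\le\sigma\le p_0(d)+p_1(d),\qquad d=0,1.$$

Put $n_d=\{p_0(d)+p_1(d)-\kappa\}/2$. Since a representation exists, $n_d\ge0$. The definition of $\kappa$ gives $n_d\le\sum_y\min_zp_z(d,y)$. We can thus assign mass $n_d$ to unresponsive scenarios with decision $d$, using outcome masses at most $\min_zp_z(d,y)$.

The remaining masses satisfy $p_0(d)-n_d=p_1(1-d)-n_{1-d}$. Pair them into responsive scenarios with $D(0)=d$ and $D(1)=1-d$. The two arms then involve different potential outcomes, so any pairing is allowed. The responsive share is $1-n_0-n_1=\kappa$.

(c) For any representation, $I(U;D\mid X=x)\le\mathbb E\,\mathrm{KL}(r_U\|e)$. We have $r_u/e\le1/\eta$, and $s\log s/(s-1)$ is increasing for $s>1$. Hence
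$$\mathrm{KL}(r_u\|e)\le\sum_{d:\,r_u(d)>e(d)}r_u(d)\log\frac{r_u(d)}{e(d)}\le\frac{\log(1/\eta)}{1-\eta}\,\mathrm{TV}(r_u,e).$$
Since $\mathrm{TV}(r_u,e)\le\Pr(D\ne Z\mid u,x)$, averaging proves the claim.

(d) Let $e_A$ be the law of $A$, and let $r'_u$ be the law of $D$ under $u$ given $J=1$. Every scenario with positive weight has $r_u=(1-\beta)e_A+\beta r'_u$. Bounding KL by the chi-squared divergence,
$$\mathrm{KL}(r_u\|e_A)\le\frac{\beta^2}{\eta_0}\sum_d\{r'_u(d)-e_A(d)\}^2\le\frac{2\beta^2}{\eta_0}\mathrm{TV}(r'_u,e_A).$$
Now use $\beta\,\mathrm{TV}(r'_u,e_A)\le\Pr(D\ne A\mid u,x)$ and average as in (c). The second inequality follows from $\delta\le\beta$. ∎

### S2.3 Proof of Theorem 2

Let $\Delta(P)\le\rho$. By overlap, every transition possible under $K_\pi$ is possible under $P_\pi$. Hence $P_\pi$ has one recurrent class, and its stationary law $\nu_P$ is continuous in $P$. The set $\Theta(\mu)$ is compact and convex, so its image under $R(\pi,\cdot)$ is a closed interval.

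**Linearization.** Put
$$s(x)=\sum_{d,y}\pi(d\mid x)\,(P-K)(y\mid x,d)\,\bar\ell(x,d,y).$$
The Poisson equation and the stationarity of $\nu_P$ give $R(\pi,P)-R(\pi,K)=\nu_Ps$.

By Pinsker's inequality, each row of $P$ used by $\pi$ is within total variation distance $\varepsilon=\sqrt{\rho/(2m)}$ of the corresponding row of $K$. Since $\operatorname{span}(\bar\ell)\le1+\tau$, we have $|s|\le\varepsilon(1+\tau)$. Therefore
$$|\nu_Ps-\nu s|=|\nu_P(P_\pi-K_\pi)v_s|\le2\varepsilon^2\tau(1+\tau)=\tau(1+\tau)\rho/m.\tag{S4}$$
The remaining term is linear in $P$:
$$\nu s=\Gamma(P):=\sum_{x,d,y}\mu(x,d)P(y\mid x,d)\varphi(x,d,y).$$

**Upper bound.** Let $B=(1+\tau)/m$, so that $|\varphi|\le B$. Since $\mathbb E_\mu\varphi=0$, expanding the logarithm gives, for $0<t<1/B$,
$$-\mathbb E_\mu\log(1\pm t\varphi)\le\frac{t^2V}{2(1-tB)}.\tag{S5}$$
Jensen's inequality gives
$$\mathbb E_\mu\log\{(1-t\varphi)P/K\}\le\log\{1-t\Gamma(P)\}\le-t\Gamma(P).$$
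Combining the two,
$$\Gamma(P)\le\inf_{0<t<1/B}\Big\{\frac\rho t+\frac{tV}{2(1-tB)}\Big\}=\sqrt{2\rho V}+B\rho .$$

**Lower bound.** If $\rho V>0$, let $t\in(0,1/B)$ solve $t^2V=2\rho(1-tB)$ and take $P=K(1+t\varphi)$. This is a kernel, and (S5) gives $\Delta(P)\le\rho$. Moreover,
$$\Gamma(P)=tV=\sqrt{B^2\rho^2+2\rho V}-B\rho\ge\sqrt{2\rho V}-B\rho .$$
If $\rho V=0$, take $P=K$.

Thus the maximum of $\Gamma$ is within $B\rho$ of $\sqrt{2\rho V}$. Replacing $\varphi$ by $-\varphi$ treats the minimum. Adding the error in (S4) gives $(1+\tau)^2\rho/m$. ∎

### S2.4 Proof of Theorem 3

Take $k=1$ and $b=0$. Let $q(h)$ be proportional to $\exp\{-T\,\widehat{\operatorname{Ent}}(D,Y\mid X)\}$, computed from the history $h$.

This weight is the probability of $h$ under its own empirical transition law. The weights of histories with the same $(x,d,y)$ counts therefore sum to at most one. Hence the normalizing constant is at most $(T+1)^{|\mathcal X||\mathcal D||\mathcal Y|}$.

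By Lemma 1 and Markov's inequality, with probability at least $1-\alpha/2$,
$$T\{\hat\Delta(P)-\widehat{\operatorname{Ent}}(D\mid X)\}\le\sum_{t\le T}\log r_t+|\mathcal X||\mathcal D||\mathcal Y|\log(T+1)+\log(2/\alpha).$$

For each $\lambda\in\Lambda$, the variables $\xi_t$ lie in an interval of length $c_\Lambda$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\alpha/2$,
$$\sum_{t\le T}\log r_t\le-T\max_{\lambda\in\Lambda}\mathbb E_{\hat\mu}\lambda+c_\Lambda\sqrt{T\log(2|\Lambda|/\alpha)/2}.$$
The two displays together prove coverage.

For a Markov record, $\hat\mu\to\mu$ almost surely, and only cells in the support of $\mu$ occur. Thus $\hat\Delta(P)\to\Delta(P)$ for every $P$. The necessity part of Theorem 1 gives $G_1<\infty$. Lemma 2 then gives $\hat\rho+\epsilon_T\to\rho_1=\rho$. ∎

### S2.5 Proof of Theorem 4

Take $k=1$, so that the reference process started at $x$ has record law $\mathbb M_x$. Put $\theta=\rho-\Delta(P)>0$.

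By (S2) and the Poisson equation for the irreducible state chain, $S_n\ge n\theta+M_n-c_0$. Here $c_0$ is a constant and $M_n$ is a martingale with increments bounded by some $c_1>0$. For $a\ge c_0$, Azuma's inequality gives
$$\Pr\Big(\inf_nS_n<-a\Big)\le\sum_{n\ge1}\exp\Big\{-\frac{(a-c_0+n\theta)^2}{2c_1^2n}\Big\}\le C_0e^{-\theta a/c_1^2},\tag{S6}$$
uniformly in the starting state.

(a) Choose $a$ so that the bound in (S6) is at most $1/2$. With probability $\vartheta=\gamma/(4e^a)$, use the scenario of Lemma 4. Otherwise, use blind periods forever.

A history of length $t\ge1$ is reachable with probability at most $(1/2+2^{-t})P(h\mid x_1)\le P(h\mid x_1)$. Lemma 3 therefore gives a model with kernel $P$.

In that model, any test rejects with probability at least $\vartheta(p-1/2)$, where $p$ is its rejection probability under $\mathbb M_{x_1}$. If $p\to1$, this lower bound tends to $\vartheta/2>0$.

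(b) Take $a=\log(\gamma2^{b-1})$, so that (S3) holds with equality. For large $b$, Lemma 4 and (S6) show that the record after period $b$ agrees forever with the reference process, except with probability at most $Ce^{-cb}$. Enlarging $C$ covers the remaining values of $b$.

(c) Use the construction in (b) for both kernels, but draw the outcomes of the first $b$ blind periods from one common kernel. Lemma 3 permits this.

The first $b$ periods then have the same law in both models. Given those periods, each continuation is within $Ce^{-cb}$ of the same Markov law, for constants valid for both kernels. The triangle inequality and the subadditivity of total variation over independent records complete the proof. ∎
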